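# Decentralized Multi-Task Stochastic Optimization: Limits on Constraint Violation for Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks whose nodes have convex Lipschitz stochastic costs and whose edges carry bounded convex constraints, each known only to its two endpoints. Singh, Cao, Diggavi and Başar bound the expected violation on every edge by $O(T^{-1/4})$ after $T$ rounds, with a constant that grows with the network. We ask what the best possible bound is on a given, known graph.

Let $\beta(r)$ be the least $p$ such that some random partition into sets of diameter at most $r$ cuts each edge with probability at most $p$. Suppose that decisions lie in a cube whose dimension is at least the maximum degree, and that constraints are bounded by one. With unrestricted messages, the minimax violation on every graph then lies between $\beta(2T+3)/10$ and $\beta(\lfloor T/2\rfloor)$. If the constraints are observed through samples, a second term appears, governed by the volume growth of the graph. We determine it up to a factor $O(\sqrt{\log T})$ in fixed dimension.

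We also give a saddle-point algorithm with compressed messages, for sample or two-point feedback on the costs. For fixed degree, dimension and compression factor, it attains violation $O(T^{-1/3})$ on planar networks of any size, which is optimal for sampled constraints. Together, the bounds show that violation can vanish uniformly over a bounded-degree family exactly when the family has Yu's property A.

## 1 Introduction

In multi-task optimization over a network, each node chooses its own decision, and pairwise constraints relate the decisions of neighbors. Saddle-point methods for this problem were developed in [2], and extended to random constraints in [3]. Quantized messages were introduced in [4], at the price of a residual error. Singh, Cao, Diggavi and Başar [1] removed that error by compressing differences of iterates. Under both sample and two-point bandit feedback, they obtain suboptimality $O(T^{-1/2})$ and expected violation $O(T^{-1/4})$ on each edge.

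Better exponents are known in related models. Violation $O(T^{-1/2})$ is achievable centrally [5], and with a server and compressed messages [6]. For affine equality constraints, there are tight decentralized bounds in terms of global condition numbers [7]. These results do not say what can be promised on every edge of a large network. The constants in [1], for instance, grow polynomially with the numbers of nodes and edges.

The closest work concerns local algorithms for max-min linear programs. Floréen et al. [8, 9] prove a constant inapproximability bound on graphs of high girth. They also show that the best approximation ratio over graphs of relative growth $1+\delta$ is $1+\Theta(\delta)$. These are worst-case statements about classes of graphs. They do not separate, for example, a known tree from a known graph of high girth. Solving local programs on a random partition is an established technique [10, 11]. We prove that, for pairwise constraints and unrestricted messages, it is optimal on each individual graph, up to constant factors in the violation and in the number of rounds.

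### 1.1 Contributions

We treat *exact constraints*, as in [1], and *sampled constraints*, as in [3]. Our algorithms use the topology and shared randomness, and our lower bounds allow both.

- **Exact constraints.** On every graph, the minimax violation with unrestricted messages is given by the partition profile $\beta$, up to absolute constants in its value and its argument (Theorem 1). The lower bound needs dimension at least the maximum degree. It uses zero costs and one affine inequality per edge.
- **Sampled constraints.** Noise adds a term $\gamma(T)$ that depends only on the sizes of balls. We prove this on every graph, up to a factor $O(\sqrt{\log T})$ for a fixed decision set, again with unrestricted messages (Theorem 2).
- **Compression.** A modification of the algorithms of [1] has suboptimality $O(T^{-1/2})$ per node, and a violation bound that depends on the graph only through $\beta$ and ball sizes (Theorem 3). For sampled constraints, its rate in $T$ is optimal on grids and on bounded-degree planar graphs.

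Thus, uniformly over a family of networks and with unrestricted messages, the exponent $1/4$ of [1] improves to $1$ on planar graphs and is exactly optimal on a certain family of degree three. On the family of all cubic graphs, no vanishing rate is possible.

We do not prove that the compressed algorithm is optimal for exact constraints. Our lower bounds concern general convex constraints and do not cover pure proximity constraints, for which a feasible point is known in advance.

### 1.2 Paper Organization

Section 2 sets up the problem. Sections 3 and 4 treat exact and sampled constraints, and Section 5 adds compression and bandit feedback. Section 6 evaluates the bounds on families of networks. The lemmas are proved in Appendices A–C.

## 2 Problem Formulation

Let $\mathcal G=(V,E)$ be a connected graph with $n\ge2$ nodes and maximum degree $\Delta$. Write $F_i(x_i)=\mathbb E f_i(x_i,\xi_i)$. For an edge $e=\{i,j\}$, write $\bar g_e(x)=\mathbb E g_e(x_i,x_j,\xi_e)$. The problem is

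$$\min_{x\in\mathcal X^n}F(x)=\sum_iF_i(x_i)\quad\text{subject to}\quad \bar g_e(x)\le0\ \text{ for all }e\in E. \tag{1}$$

We use the assumptions of [1] with normalized constants, except that gradients are bounded for every sample rather than in mean square.

**A.1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter at most $D$, where $D\ge1$. Problem (1) is feasible, with minimizer $x^*$.

**A.2.** For every sample, $f_i$ and $g_e$ are convex, with a fixed choice of subgradients of norm at most $1$.

**A.3.** For every sample, $|g_e|\le1$.

An algorithm runs for $T\ge2$ synchronous rounds. All nodes know $\mathcal G$ and $\mathcal X$ and share random bits. In each round, a node receives one cost sample and sends a message to each neighbor. Under *sample feedback*, it sees the function $f_i(\cdot,\xi_i)$. Under *bandit feedback*, it sees only two values of that function. Sample feedback is assumed until Section 5.

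There are two models for the constraints.

1. *Exact:* $g_e=\bar g_e$, and the endpoints of $e$ know it.
2. *Sampled:* in each round, both endpoints of $e$ receive the same new function $g_e(\cdot,\cdot,\xi_e)$.

Samples are independent across nodes, edges and rounds. Exact constraints are a special case of sampled ones.

Messages are either unrestricted, or are vectors in $\mathbb R^d$ passed through a compression operator. As in [1], this is a random map with $\mathcal C(0)=0$ and

$$\mathbb E\|z-\mathcal C(z)\|^2\le(1-\omega)\|z\|^2,\qquad \omega\in(0,1].$$

Its randomness is new in each round and may be correlated across nodes.

The output $x\in\mathcal X^n$ is judged by

$$\mathrm{Gap}=\frac{\mathbb EF(x)-F(x^*)}{n},\qquad \mathrm{Viol}=\max_{e\in E}\ \mathbb E[\bar g_e(x)]_+ .$$

Distances and diameters are measured in $\mathcal G$ unless stated otherwise. An *$r$-partition* is a partition of $V$ into sets of diameter at most $r$. It *cuts* an edge whose endpoints lie in different parts. Let $b(r)$ be the largest number of nodes in a ball of radius $r$. Note that $b(r+s)\le b(r)b(s)$.

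**Definition 1.** The *partition profile* and the *growth profile* of $\mathcal G$ are

$$\beta(r)=\min_{\text{random }r\text{-partitions}}\ \max_{e\in E}\ \Pr(e\text{ is cut}),\qquad \gamma(T)=\max_{r\in\{1,2,\dots\}}\ \min\Big\{\frac1r,\sqrt{\frac{\log b(r)}T}\Big\}.$$

Logarithms are natural unless marked. The letter $C$ denotes absolute constants, and $F_S=\sum_{i\in S}F_i$.

## 3 Decentralized optimization with Exact constraints

### 3.1 Algorithm: Exact Constraints

The upper bound comes from the standard partition method.

> **Algorithm 1.**
> 1. Draw a $\lfloor T/2\rfloor$-partition from a law attaining $\beta(\lfloor T/2\rfloor)$.
> 2. Collect $N=\lceil T/2\rceil$ samples. Then forward all samples and constraints for $\lfloor T/2\rfloor$ rounds.
> 3. Every node of a part $S$ now knows all the data of $S$. Each runs the same $N$ steps of projected stochastic subgradient descent for $F_S$, with step size $D/\sqrt N$, on $\{x\in\mathcal X^S:g_e(x)\le0\text{ for all edges }e\subset S\}$.
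> 4. Each node outputs its own block of the average iterate.

### 3.2 Main Result: Exact Constraints

**Theorem 1.** *Under A.1–A.3, the following hold for exact constraints on every graph. In (a) and (b), let $\mathcal X=[-1,1]^d$ with $d\ge\Delta$.*

*(a) For every algorithm with unrestricted messages, there are an instance with zero costs and affine constraints, and an edge $e$, such that*

$$\mathbb E g_e(x)\ge\beta(2T+3)/10 .$$

*The instance has a point at which every constraint is at most $-\beta(2T+3)/10$.*

*(b) For every $\omega$, there is a compression operator under which every algorithm has $\mathrm{Viol}\ge\beta(2\lfloor2\omega T\rfloor+3)/20$ on some instance.*

*(c) For any $\mathcal X$, Algorithm 1 has $\mathrm{Gap}\le D\sqrt{2/T}$ and $\mathrm{Viol}\le\beta(\lfloor T/2\rfloor)$.*

Part (a) bounds the signed expectation used in [1], and it places no requirement on the suboptimality.

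### 3.3 Analysis

#### 3.3.1 Preliminaries

For edge weights $w\ge0$, put $w_i=\sum_jw_{ij}$ and $\mathrm{vol}(S)=\sum_{i\in S}w_i$. Let $w(\partial S)$ be the weight of the edges leaving $S$. The duality in the first lemma is familiar from work on hyperfinite and fragile graph classes [12, 13]. The second is a finite weighted form of the flow criterion of Block and Weinberger [14].

**Lemma 1.** *Let $h=\beta(r)/2>0$. There are weights $w\ge0$, not all zero, such that $w(\partial S)\ge h\,\mathrm{vol}(S)$ for every set $S$ of diameter at most $r$.*

**Lemma 2.** *For these weights and every such $S$, there are numbers $y_{ij}=-y_{ji}\in[-1,1]$ on the edges such that $\sum_jw_{ij}y_{ij}\ge hw_i$ for all $i\in S$.*

#### 3.3.2 Proof of Theorem 1

**(a)** Put $r=2T+3$. If $\beta(r)=0$, take all constraints to be zero. Otherwise, take $h$ and $w$ from Lemma 1. We build constraints that ask each node to emit more flow than it receives. This is possible on any small set, but not on the whole graph.

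Assign a separate coordinate $x_{ij}$ of $x_i$ to each neighbor $j$. When $w_i>0$, put $m_i(x_i)=\sum_jw_{ij}x_{ij}/w_i$. For each edge $e=\{i,j\}$ of positive weight, define

$$a_e(x)=\tfrac15\big(x_{ij}+x_{ji}-m_i(x_i)-m_j(x_j)+h\big).$$

This function is affine, its gradient has norm at most $2/5$, and $|a_e|\le1$. In the weighted sum over edges, node $i$ contributes $\sum_jw_{ij}x_{ij}-w_im_i(x_i)=0$. Hence

$$\sum_ew_e\,a_e(x)=\frac h5\sum_ew_e\qquad\text{for all }x. \tag{2}$$

For each edge $e$ of positive weight, define an instance $I_e$ with zero costs. Set $g_{e'}=a_{e'}$ if $w_{e'}>0$ and $e'$ has an endpoint within distance $T$ of an endpoint of $e$. Set $g_{e'}\equiv-1$ otherwise.

Every edge with a nonconstant constraint lies inside the set $S$ of nodes within distance $T+1$ of an endpoint of $e$. This set has diameter at most $r$. Take $y$ from Lemma 2 and set $x_{ij}=y_{ij}$. Then $m_i(x_i)\ge h$ for all $i\in S$ with $w_i>0$, so every constraint is at most $-h/5$. Thus $I_e$ is feasible with the stated margin.

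The output of node $i$ depends only on the random bits and on the inputs of nodes within distance $T$ of $i$. These inputs are the same in all instances $I_e$ with $i\in e$. So node $i$ has the same expected output $\bar x_i$ in all of them.

Since $a_e$ is affine, the expected value of $g_e$ in instance $I_e$ is $a_e(\bar x)$. By (2), this is at least $h/5=\beta(r)/10$ for some $e$.

**(b)** In each round, toss one coin for the whole network. With probability $\omega$, let $\mathcal C$ be the identity, and otherwise let it be zero. Compressors with shared randomness were used for lower bounds in [15].

Put $t=\lfloor2\omega T\rfloor$. By Markov's inequality, with probability at least $1/2$, at most $t$ rounds deliver anything. Conditioned on this event, outputs depend only on inputs within distance $t$. The proof of (a), with $t$ in place of $T$, gives an edge whose conditional expected constraint value is at least $\beta(2t+3)/10$. Taking positive parts gives the claim.

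**(c)** For a part $S$, the set in step 3 contains the restriction of $x^*$ and has diameter at most $D\sqrt{|S|}$. Sample subgradients have norm at most $\sqrt{|S|}$. The usual bound for projected stochastic subgradient descent therefore gives

$$\mathbb EF_S(x)-F_S(x^*)\le D|S|/\sqrt N .$$

Summing over the parts bounds the gap. Uncut edges satisfy their constraints, and cut edges have $g_e\le1$, which bounds the violation. $\square$

## 4 Decentralized optimization with Sampled constraints

A part of diameter $T/2$ can contain exponentially many edges. Some of its empirical constraints may then be far from their means, and the empirical problem may be infeasible. Discarding a smallest set of constraints is not enough, since the same correct constraint could be discarded almost every time. We therefore solve the problem again, repeatedly, around whatever has been discarded.

### 4.1 Algorithm: Sampled Constraints

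Write $\gamma=\gamma(T)$, and note that $T\gamma^2\ge\log2$. If $\gamma=1$, the nodes ignore the constraints and minimize their own costs, which satisfies Theorem 2(b) below. Otherwise, let $r$ be the largest integer with $1/r>\gamma$. By Definition 1,

$$1/r\le2\gamma,\qquad \log b(r)\le T\gamma^2. \tag{3}$$

For a large absolute constant $C_0$, set

$$R=r\lceil3\log_2T\rceil,\qquad K=b(2R+1)^2,\qquad v=C_0\gamma\sqrt{d\log(DT)} .$$

Let $\hat F_i$ and $\hat g_e$ be empirical means over $\lceil T/2\rceil$ samples. Say that $x$ *fits* a node set $A$ if $\hat g_e(x)\le v$ for every edge $e\subset A$.

> **Algorithm 2.** Perform steps 1 and 2 of Algorithm 1. All nodes of a part $S$ then make the same computation, starting from $A_0=S$.
>
> For $t=0,1,\dots,T^2+1$:
> 1. Choose $U_t\subset A_t$ and a point $x^t$ that fits $A_t\setminus U_t$. For $t=0$, minimize $\hat F_S(x^0)+DK|U_0|$. For $t\ge1$, minimize $|U_t|$.
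> 2. Let $\delta_t(i)$ be the distance from $i$ to $U_t$ in the induced graph $\mathcal G[A_t]$, possibly infinite. Put $A_{t+1}=\{i\in A_t:\delta_t(i)\le R\}$.
> 3. Draw an independent $\tau_t\in\{0,\dots,R\}$, with $\Pr(\tau_t=s)=\pi_s$ proportional to $(1+1/r)^s$.
>
> Node $i$ *stops* at the first $t$ with $\delta_t(i)>\tau_t$, and outputs $x_i^t$. If it never stops, it outputs $x_i^0$.

A node that has not stopped by level $t$ belongs to $A_{t+1}$, so the rule is well defined. The sets $A_t$ and $U_t$ do not depend on the radii $\tau_t$.

### 4.2 Main Result: Sampled Constraints

**Theorem 2.** *Under A.1–A.3, the following hold for sampled constraints on every graph.*

*(a) Let $\mathcal X=[-1,1]^d$ with $d\ge1$. Every algorithm, even one that sees all samples centrally, has $\mathrm{Viol}\ge\gamma(T)/24$ on some instance with zero costs.*

*(b) For any $\mathcal X$, Algorithm 2, which uses unrestricted messages, has*

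$$\mathrm{Gap}\le CD\sqrt{\frac{d\log(DT)}T},\qquad \mathrm{Viol}\le\beta(\lfloor T/2\rfloor)+C\sqrt{d\log(DT)}\;\gamma(T).$$

Theorem 1(a) also applies to this model. So for $d\ge\Delta$, both profiles in (b) are necessary.

### 4.3 Analysis

#### 4.3.1 Preliminaries

Call an edge *bad* if $\sup|\hat g_e-\bar g_e|>v$. These events are independent across edges.

**Lemma 3.** *Each edge is bad with probability at most $p=(6K^5T^2)^{-1}$. Moreover, for every $i$,*

$$\mathbb E\sup_{z\in\mathcal X}\big|(\hat F_i-F_i)(z)-(\hat F_i-F_i)(x_i^*)\big|\le CD\sqrt{d\log(DT)/T}.$$

Call a nonempty node set $Z$ *linked to $i$* if $Z\cup\{i\}$ is connected when nodes at distance at most $2R+1$ are joined.

**Lemma 4.** *Fix a node $i$. With probability at least $1-4/T$, every set $Z$ linked to $i$ has at most $|Z|/2$ bad edges with an endpoint within distance $R$ of $Z$.*

This kind of cluster counting is used in threshold proofs for decoding [16]. Our use of random radii adapts the ball-growing argument of [17]. Part (a) uses the standard second-moment method for mixtures.

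#### 4.3.2 Proof of Theorem 2

**(a)** In this part, let $r$ attain the maximum in Definition 1. Take a ball of radius $r$, with center $o$ and $b=b(r)$ nodes, and a breadth-first spanning tree of it. Write $z_i$ for the first coordinate of $x_i$. On a tree edge $e$ with child $i$ and parent $j$, put

$$g_e=\tfrac14\big(|z_i-z_j|+\xi_e^+(1-z_i)+\xi_e^-(1+z_i)\big),$$

where the $\xi_e^\pm$ are independent random signs. All other constraints are zero. Assumptions A.2 and A.3 hold.

Let $\mu=\gamma/2$. For a tree edge $e$ and a sign $\sigma$, instance $(e,\sigma)$ gives $\xi_e^\sigma$ mean $\mu$ and all other signs mean zero. The point $z\equiv\sigma$ is feasible.

Suppose that $\mathrm{Viol}\le\epsilon$ on all these instances. The terms of each mean constraint are nonnegative. So in instance $(e,\sigma)$, we have $\mathbb E|z_i-z_j|\le4\epsilon$ on every tree edge, and $\mathbb E(1-\sigma z_i)\le4\epsilon/\mu$ at the child $i$ of $e$. Following the tree to its root gives

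$$\mathbb E(1-\sigma z_o)\le4\epsilon/\mu+4\epsilon r\le12\epsilon/\gamma. \tag{4}$$

Let $P_\sigma$ be the law of all samples when $e$ is uniform among the tree edges. Let $P_0$ be their law when all means are zero. Under $P_0$, the likelihood ratios for different edges are independent, with mean $1$ and second moment $(1+\mu^2)^T\le b^{1/4}$. Thus

$$\chi^2(P_\sigma\|P_0)\le\frac{b^{1/4}-1}{b-1}\le\frac14 .$$

Hence each $P_\sigma$ is within total variation distance $1/4$ of $P_0$, and the two are within $1/2$ of each other. Since $|z_o|\le1$,

$$\mathbb E_{P_+}(1-z_o)+\mathbb E_{P_-}(1+z_o)\ge1 .$$

Together with (4), this gives $\epsilon\ge\gamma/24$.

**(b) Suboptimality.** The point $x^*$ fits any node set once one endpoint of each bad edge in that set is removed. Only nodes of $A_1$ can output something other than their block of $x^0$, and $|A_1|\le K|U_0|$. So the output $x$ satisfies

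$$\hat F_S(x)\le\hat F_S(x^0)+DK|U_0|\le\hat F_S(x^*)+DK\cdot\#\{\text{bad edges in }S\}.$$

The expected number of bad edges in the graph is at most $nKp$. Summing over the parts and applying Lemma 3 bounds the gap.

**Stopping.** Fix an edge $e=\{i,j\}$. We first show that $i$ stops on the event of Lemma 4.

For $t\ge1$ with $i\in A_t$, let $Q_t$ be the component of $i$ in $\mathcal G[A_t]$, and put $Z_t=U_{t-1}\cap Q_t$. From any node of $Q_t$, a shortest path to $U_{t-1}$ in $\mathcal G[A_{t-1}]$ has length at most $R$. This path stays in $A_t$, and hence in $Q_t$. So $Z_t$ is nonempty, and its balls of radius $R$ cover $Q_t$. Since $Q_t$ is connected, $Z_t$ is linked to $i$.

For $t\ge1$, the set $U_t$ has minimum size within each component of $\mathcal G[A_t]$. Comparing with $x^*$ gives, whenever $i\in A_{t+1}$,

$$|Z_{t+1}|\le|U_t\cap Q_t|\le\#\{\text{bad edges in }Q_t\}\le|Z_t|/2 .$$

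By (3), $\log b(1)\le T$, so $|Z_1|\le b(1)^{T/2}\le2^{T^2}$. Therefore $i\notin A_{T^2+2}$, which means that $i$ stops.

**Violation.** Condition on the samples, and on a partition that does not cut $e$. Suppose that neither endpoint has stopped before level $t$, and put $s=\min\{\delta_t(i),\delta_t(j)\}$. Both stop at this level if $\tau_t<s$. Since they are adjacent in $\mathcal G[A_t]$, exactly one can stop only if $\tau_t=s$.

For $s\le R$, the identity $\pi_{k+1}-\pi_k=\pi_k/r$ gives

$$\Pr(\tau_t=s)=\pi_0+\tfrac1r\Pr(\tau_t<s).$$

The events that both endpoints stop at level $t$ are disjoint for different $t$. Also, $\pi_0\le2^{-R/r}\le T^{-3}$. Summing over levels, the probability that one endpoint stops before the other is at most

$$(T^2+2)\pi_0+1/r\le3/T+2\gamma .$$

If both stop at level $t$, then $e\subset A_t\setminus U_t$, so $\hat g_e(x)\le v$. In that case $\bar g_e(x)\le2v$ unless $e$ is bad. Using $\bar g_e\le1$ on all the exceptional events,

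$$\mathbb E[\bar g_e(x)]_+\le\beta(\lfloor T/2\rfloor)+2v+2\gamma+7/T+p .$$

Since $\gamma\ge\sqrt{(\log2)/T}$, this proves the claim. $\square$

## 5 Decentralized compressed optimization with Sample or Bandit feedback

We keep the compression mechanism of [1], in which each node broadcasts one compressed vector per round. We change the multipliers and the step sizes. Exponential multipliers with adaptive steps appear in [18]. Ours must also be able to decrease, so that noise can cancel. To allow this, we give up half of every increase beyond a multiplier's running maximum, a device related to [19].

Bandit feedback needs the interior assumption of [1].

**A.4.** The set $\mathcal X$ contains a known ball with center $y_0$ and radius $\rho>0$.

### 5.1 Algorithm: Compressed Messages

Under sample feedback, let $\phi_i$ be the sample subgradient at $x_i$, and put $L=1$.

Under bandit feedback, put $L=d$, $\zeta=\rho/T$ and $z=(1-1/T)x_i+y_0/T$. Draw $s$ uniformly from the unit sphere, and set

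$$\phi_i=\Big(1-\frac1T\Big)\frac d{2\zeta}\big(f_i(z+\zeta s,\xi_i)-f_i(z-\zeta s,\xi_i)\big)s .$$

Both query points lie in $\mathcal X$. In either case, $\|\phi_i\|\le L$.

Fix an integer $r\ge1$, write $b=b(r)$, and define

$$J=\log(10b^2LDT),\qquad\theta=D\sqrt{\frac J{\omega T}},\qquad\alpha=\frac{\omega\theta}{4D^2},$$

$$\kappa=\frac1{2\alpha D^2},\qquad u_0=\frac{2L}D\sqrt{\frac T\omega},\qquad\lambda_0=\frac\alpha b .$$

> **Algorithm 3.** Draw an $r$-partition from a law attaining $\beta(r)$, and discard the cut edges. If $\theta>1/4$, discard all edges. Initialize $\tilde x_i^1=\hat x_i^0$ at a common point of $\mathcal X$, and set $\lambda_e^1=M_e^1=\lambda_0$.
>
> For $t=1,\dots,T$:
> 1. Node $i$ broadcasts $q_i^t=\mathcal C(\tilde x_i^t-\hat x_i^{t-1})$. It and its neighbors set $\hat x_i^t=\hat x_i^{t-1}+q_i^t$ and $x_i^t=\Pi_{\mathcal X}(\hat x_i^t)$.
> 2. Compute $\phi_i^t$ at $x_i^t$. On each retained edge, compute $g_e^t=g_e(x_i^t,x_j^t,\xi_e^t)$ and its subgradient.
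> 3. Update the primal variable by
> $$p_i^t=\phi_i^t+\sum_{e\ni i}\lambda_e^t\nabla_ig_e^t,\qquad u_i^t=u_0+\kappa\sum_{e\ni i}M_e^t,\qquad\tilde x_i^{t+1}=\Pi_{\mathcal X}(\tilde x_i^t-p_i^t/u_i^t).$$
> 4. Both endpoints of $e$ compute $\lambda'=\lambda_e^t\big(1+\alpha(g_e^t-4\theta)\big)$ and set
> $$\lambda_e^{t+1}=\min\{\lambda',(\lambda'+M_e^t)/2\},\qquad M_e^{t+1}=\max\{M_e^t,\lambda_e^{t+1}\}.$$
>
> Output $\frac1T\sum_tx_i^t$.

### 5.2 Main Result: Compressed Messages

**Theorem 3.** *Assume A.1–A.3, and also A.4 under bandit feedback. For exact or sampled constraints, every graph, every $r\ge1$ and every compression operator with parameter $\omega$, Algorithm 3 has*

$$\mathrm{Gap}\le\frac{6LD}{\sqrt{\omega T}},\qquad\mathrm{Viol}\le\beta(r)+14D\sqrt{\frac{\log\big(10\,b(r)^2LDT\big)}{\omega T}} .$$

The partition depends only on the graph, so it can be drawn before any data arrive.

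### 5.3 Convergence analysis

#### 5.3.1 Preliminaries

If any edge is retained, then $\theta\le1/4$. This implies $\omega T\ge1$, $\alpha\le\omega/16$ and $|g_e^t-4\theta|\le2$. It follows that $0<\lambda_e^t\le M_e^t$ and $M_e^{t+1}\le(1+\alpha)M_e^t$. If no edge is retained, then $u_i^t$ is constant. So in all cases,

$$u_i^t\le u_i^{t+1}\le(1+\omega/4)u_i^t. \tag{5}$$

**Lemma 5.** *On every retained edge and every sample path,*

$$\sum_t\lambda_e^t(g_e^t-4\theta)\ge\frac{M_e^{T+1}-2\lambda_0}\alpha,\qquad\frac1T\sum_tg_e^t\le4\theta+4\alpha+\frac2{\alpha T}\log\frac{M_e^{T+1}}{\lambda_0}.$$

**Lemma 6.** *For every node,*

$$\mathbb E\sum_t\langle p_i^t,x_i^t-x_i^*\rangle\le\frac{D^2}2\,\mathbb Eu_i^T+\frac4\omega\,\mathbb E\sum_t\frac{\|p_i^t\|^2}{u_i^t}.$$

Under sample feedback, put $\tilde F_i=F_i$. Under bandit feedback, put

$$\tilde F_i(x)=\mathbb E\,F_i\big((1-1/T)x+(y_0+\rho s')/T\big),$$

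where $s'$ is uniform in the unit ball. In both cases, $\tilde F_i$ is convex and $1$-Lipschitz, and $|\tilde F_i-F_i|\le D/T$. The conditional mean of $\phi_i^t$ is a subgradient of $\tilde F_i$ at $x_i^t$. Under bandit feedback, this follows from the identity $\nabla\,\mathbb E\psi(z+\zeta s')=(d/\zeta)\,\mathbb E[\psi(z+\zeta s)s]$ of [20].

#### 5.3.2 Proof of Theorem 3

Condition on the partition. Fix a part $S$ with $k\le b$ nodes, and hence at most $kb/2$ retained edges. Put $\Lambda_i^t=\sum_{e\ni i}\lambda_e^t$. By Cauchy–Schwarz,

$$\frac{\|p_i^t\|^2}{u_i^t}\le\frac{(L+\Lambda_i^t)^2}{u_0+\kappa\Lambda_i^t}\le\frac{L^2}{u_0}+\frac{\Lambda_i^t}\kappa .$$

Sum Lemma 6 over $i\in S$. Each retained edge is counted twice, and $8/(\omega\kappa)=4\theta$. This gives

$$\mathbb E\sum_{i,t}\langle p_i^t,x_i^t-x_i^*\rangle\le3kLD\sqrt{\frac T\omega}+\frac1{2\alpha}\sum_e\mathbb EM_e^{T+1}+4\theta\sum_{e,t}\mathbb E\lambda_e^t .$$

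Both $x^t$ and $\lambda_e^t$ are independent of the samples of round $t$, and $\bar g_e(x^*)\le0$. By convexity, the left side is therefore at least

$$\sum_t\mathbb E\big[\tilde F_S(x^t)-\tilde F_S(x^*)\big]+\sum_{e,t}\mathbb E[\lambda_e^tg_e^t].$$

Apply the first inequality of Lemma 5, and use $\sum_e2\lambda_0/\alpha\le k$. We obtain

$$\sum_t\mathbb E\big[\tilde F_S(x^t)-\tilde F_S(x^*)\big]+\frac1{2\alpha}\sum_e\mathbb EM_e^{T+1}\le3kLD\sqrt{\frac T\omega}+k. \tag{6}$$

Drop the second term, use convexity, and sum over the parts. Then

$$\mathrm{Gap}\le\frac{3LD}{\sqrt{\omega T}}+\frac{1+2D}T\le\frac{6LD}{\sqrt{\omega T}} .$$

The violation bound is trivial if $\theta>1/4$, so assume otherwise. The first term of (6) is at least $-kDT$. Since $\omega T\ge1$, every retained edge satisfies

$$\mathbb EM_e^{T+1}/\lambda_0\le10b^2LDT=e^J .$$

The second inequality of Lemma 5 and Jensen's inequality now give

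$$\mathbb E\Big[\frac1T\sum_tg_e^t\Big]_+\le4\theta+4\alpha+\frac{2J}{\alpha T}\le13\theta .$$

The variables $\bar g_e(x^t)-g_e^t$ are martingale differences with variance at most $1$. Their average therefore has expected absolute value at most $T^{-1/2}\le\theta$. By convexity of $\bar g_e$, a retained edge has expected violation at most $14\theta$. An edge is discarded with probability at most $\beta(r)$, and its violation is then at most $1$. $\square$

## 6 Examples

Fix $\Delta\ge3$, $d\ge\Delta$, $\mathcal X=[-1,1]^d$ and $\omega$. Constants in this section may depend on these. For a family of graphs of degree at most $\Delta$, let $\beta^*(r)$ be the supremum of $\beta(r)$ over the family.

The family has *property A* [21] if the following holds. For each $\epsilon>0$ there is an $r$ such that, in every member, each node $i$ has a probability measure $\nu_i$ on its ball of radius $r$, with $\|\nu_i-\nu_j\|_1\le\epsilon$ for neighbors.

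This is equivalent to $\beta^*(r)\to0$; compare [12]. Given a random partition, let $\nu_i$ be the law of the smallest node in the part of $i$. Conversely, correlated sampling [22] draws labels with laws $\nu_i$ so that two labels differ with probability at most $\|\nu_i-\nu_j\|_1$. The classes of equal labels form a $2r$-partition.

**Corollary 1.** *If the family has property A, then Algorithm 3 achieves $\mathrm{Gap}=O(T^{-1/2})$ and $\mathrm{Viol}\to0$, uniformly over the family. Otherwise, the worst-case violation over the family is bounded below by a positive constant for every $T$ and every algorithm. This remains true with exact affine constraints and unrestricted messages.*

*Proof.* For the first claim, take $r=\lceil\sqrt T\rceil$ in Theorem 3 and use $b(r)\le(\Delta+1)^r$. The second follows from Theorem 1(a), since $\beta^*$ is nonincreasing. $\square$

To obtain intermediate rates, fix $a\in(0,1)$. For every $g\ge3$, there is a cubic graph with girth at least $g$ and diameter at most $g$ [23]. For each $\ell\ge1$, take $g=\lceil\ell^{1/a-1}\rceil+2$ and replace every edge of that graph by a path of length $\ell$. Call the resulting family $\mathcal F_a$.

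**Corollary 2.** *With sample feedback and unrestricted messages, the minimax violation over each family is as follows.*

| Family, with members of all sizes | Exact constraints | Sampled constraints |
|---|---|---|
| Paths, or square grids (if $\Delta\ge4$) | $\Theta(1/T)$ | $\Theta\big(\sqrt{(\log T)/T}\big)$ |
| Trees, or planar graphs, of degree at most $\Delta$ | $\Theta(1/T)$ | $\Theta(T^{-1/3})$ |
| $\mathcal F_a$ | $\Theta(T^{-a})$ | $\Theta(T^{-a})$ if $a<1/3$ |
| Cubic graphs | $\Theta(1)$ | $\Theta(1)$ |

*Algorithm 3 attains the first two rates in the last column with compressed messages, either kind of feedback, and $\mathrm{Gap}=O(T^{-1/2})$.*

*Proof.* **First two rows.** Every planar graph with nonnegative edge weights has an $r$-partition that cuts an $O(1/r)$ fraction of the weight [24]. By the minimax theorem, $\beta(r)=O(1/r)$. Conversely, every $r$-partition cuts an edge of any shortest path of length $r+1$. So $\beta^*(r)\ge1/(r+1)$, and Theorem 1 gives the exact rates.

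For paths and grids, the radius $\lfloor T^{1/4}\rfloor$ shows that $\gamma(T)=\Omega(\sqrt{(\log T)/T})$ on large members. Theorem 3 with $r=T$ matches this. Deep binary trees have $b(r)\ge2^r$, so the radius $\lceil T^{1/3}\rceil$ shows that $\gamma(T)=\Omega(T^{-1/3})$. Theorem 3 with the same radius matches this.

**Last two rows.** If the girth is at least $2r+2$, the uncut edges of an $r$-partition form a forest. In a cubic graph whose edges are replaced by paths of length $\ell$, this forces a fraction at least $1/(3\ell)$ of the edges to be cut. Taking $\ell=1$ settles cubic graphs.

The $\ell$-th member of $\mathcal F_a$ has girth at least $\ell^{1/a}$ and diameter $O(\ell^{1/a})$. Taking $\ell=\lceil(2r+2)^a\rceil$ gives $\beta^*(r)=\Omega(r^{-a})$.

For the reverse bound, $\beta(r)=0$ if $r$ is at least the diameter. Otherwise $\ell=\Omega(r^a)$. For $r\ge2$, put $s=\min\{\ell,\lfloor r/2\rfloor\}$, and cut every $s$-th edge of each path, with a random offset. This gives an $r$-partition, so $\beta(r)\le1/s=O(r^{-a})$.

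Finally, $b(r)\le(\Delta+1)^r$ implies $\gamma(T)=O(T^{-1/3})$. Theorems 1 and 2 now give the remaining entries. $\square$

In particular, the exponent $1/4$ of [1] is the best one that can hold uniformly over $\mathcal F_{1/4}$. Whether compressed messages can attain $O(1/T)$ with exact constraints on all bounded-degree trees is left open.

## A Omitted Technical Details from Section 3

**Proof of Lemma 1.** By the minimax theorem, there are weights $w'\ge0$ of total $1$ such that every $r$-partition cuts weight at least $\beta(r)=2h$.

Start with $U=V$, and compute boundaries and volumes using $w'$ restricted to $\mathcal G[U]$. While some $S\subset U$ of diameter at most $r$ has boundary weight strictly less than $h$ times its volume, remove $S$ from $U$. Each edge contributes to a removed volume in at most one step, and at most twice in that step. So the removed volumes sum to at most $2$.

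Suppose that no weight remains in $\mathcal G[U]$ at the end. Then the removed sets and the remaining singletons form an $r$-partition that cuts weight strictly less than $2h$, a contradiction.

Let $w$ be $w'$ restricted to the final $\mathcal G[U]$. Any set $S$ has the same $w$-boundary and $w$-volume as $S\cap U$. The stopping condition therefore gives the claim. $\square$

**Proof of Lemma 2.** Join a source to each $i\in S$ with capacity $hw_i$. Give each graph edge capacity $w_e$ in either direction, and merge $V\setminus S$ into a sink. A cut with $S'\subset S$ on the source side has capacity

$$h\,\mathrm{vol}(S\setminus S')+w(\partial S')\ge h\,\mathrm{vol}(S).$$

By the max-flow min-cut theorem, some flow saturates all the source edges. Let $y_{ij}$ be its net flow from $i$ to $j$, divided by $w_{ij}$. Set $y_{ij}=0$ on edges of weight zero and on edges that do not meet $S$. $\square$

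## B Omitted Technical Details from Section 4

**Proof of Lemma 3.** By (3) and the submultiplicativity of $b$, we have $\log(1/p)\le CT\gamma^2\log T$.

Since $v\ge T^{-1/2}$, the set $\mathcal X^2$ has a $(v/4)$-net with at most $\exp(Cd\log(DT))$ points. The function $\hat g_e-\bar g_e$ is $2$-Lipschitz. So a bad edge has deviation greater than $v/2$ at some point of the net. By Hoeffding's inequality, this has probability at most

$$2\exp\big(Cd\log(DT)-Tv^2/16\big).$$

This is at most $p$ for large $C_0$, because $T\gamma^2\ge\log2$.

For the second claim, note that $|f_i(z,\xi)-f_i(x_i^*,\xi)|\le D$. Take a $(D/\sqrt T)$-net of $\mathcal X$ with at most $(3\sqrt T)^d$ points. By Hoeffding's inequality, the expected maximum deviation over the net is at most $CD\sqrt{d\log(DT)/T}$. Passing from the net to $\mathcal X$ adds at most $2D/\sqrt T$. $\square$

**Proof of Lemma 4.** Let $Z$ be linked to $i$, with $|Z|=z$. Traversing a spanning tree gives a walk from $i$ that visits exactly $Z\cup\{i\}$. We may take it to have $2z$ steps, each of length at most $2R+1$. So there are at most $2K^{2z}$ such sets.

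At most $zK$ edges have an endpoint within distance $R$ of $Z$. Put $s=\lfloor z/2\rfloor+1$. The probability that at least $s$ of these edges are bad is at most

$$\binom{zK}sp^s\le(6Kp)^{s}\le(6Kp)^{z/2}.$$

The total failure probability is therefore at most

$$\sum_{z\ge1}2(6K^5p)^{z/2}=\sum_{z\ge1}2T^{-z}\le4/T .\qquad\square$$

## C Omitted Technical Details from Section 5

**Proof of Lemma 5.** Omit the edge index. If $\lambda'\le M^t$, then $\lambda^{t+1}=\lambda'$ and $M^{t+1}=M^t$. Otherwise, $\lambda^{t+1}=M^{t+1}=(\lambda'+M^t)/2$. In both cases,

$$\lambda'+M^t=\lambda^{t+1}+M^{t+1},\qquad\lambda'M^t\le\lambda^{t+1}M^{t+1}.$$

Summing the identity gives

$$\alpha\sum_t\lambda^t(g^t-4\theta)=\lambda^{T+1}+M^{T+1}-2\lambda_0,$$

which proves the first claim. Multiplying the inequalities gives

$$\prod_t\big(1+\alpha(g^t-4\theta)\big)\le\frac{\lambda^{T+1}M^{T+1}}{\lambda_0^2}\le\Big(\frac{M^{T+1}}{\lambda_0}\Big)^2.$$

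Take logarithms. The second claim follows from $|g^t-4\theta|\le2$ and from $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. $\square$

**Proof of Lemma 6.** Omit the node index. Put $\varepsilon^t=\tilde x^t-\hat x^t$ and $P=\mathbb E\sum_t\|p^t\|^2/u^t$. Then $\varepsilon^1=0$ and $\|x^t-\tilde x^t\|\le\|\varepsilon^t\|$.

The vector compressed in round $t+1$ is $\varepsilon^t+\tilde x^{t+1}-\tilde x^t$. As in [1, Lemma 2], the compression inequality and Young's inequality give

$$\mathbb E\big[\|\varepsilon^{t+1}\|^2\mid\text{rounds }1,\dots,t\big]\le\Big(1-\frac\omega2\Big)\|\varepsilon^t\|^2+\frac2\omega\,\frac{\|p^t\|^2}{(u^t)^2}.$$

The value $u^{t+1}$ is determined by the first $t$ rounds. Multiplying by it and using (5),

$$\mathbb E\,u^{t+1}\|\varepsilon^{t+1}\|^2\le\Big(1-\frac\omega4\Big)\mathbb E\,u^t\|\varepsilon^t\|^2+\frac5{2\omega}\,\mathbb E\frac{\|p^t\|^2}{u^t}.$$

Summing gives $\mathbb E\sum_tu^t\|\varepsilon^t\|^2\le10P/\omega^2$. By Cauchy–Schwarz,

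$$\mathbb E\sum_t\langle p^t,x^t-\tilde x^t\rangle\le\sqrt{10}\,P/\omega .$$

The projected step satisfies

$$\langle p^t,\tilde x^t-x^*\rangle\le\frac{u^t}2\big(\|\tilde x^t-x^*\|^2-\|\tilde x^{t+1}-x^*\|^2\big)+\frac{\|p^t\|^2}{2u^t}.$$

Since $u^t$ is nondecreasing, the expected sum of the right side is at most $D^2\,\mathbb Eu^T/2+P/2$. Adding the two bounds and using $\sqrt{10}+1/2<4$ completes the proof. $\square$
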